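# A Universal Rate of Rational Approximation for Well-Posed Non-local Parabolic Problems on a Final Time Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of $\mathbf u'=A\mathbf u$ under the non-local condition $\int_{[0,1]}\mathbf u\,d\nu=\mathbf f$ is $q_\nu(\tau,A)\mathbf f$. Here $q_\nu$ is meromorphic, and for Lebesgue measure it is the generating function of the Bernoulli polynomials. We approximate $q_\nu$ on an infinite sector of opening less than $\pi$ about the negative axis, for all $\tau\in[\alpha,1]$ with $\alpha>0$, by rational functions with $n$ poles independent of $\tau$. We assume only that $\nu$ is a complex measure for which $q_\nu(\tau,\cdot)$ is bounded on the sector for every $\tau>0$. We prove that the least error is $e^{-hn+o(n)}$, where $h$ is given by elliptic integrals and depends on $\alpha$ and on the sector, but not on $\nu$. To leading order, every such non-local problem therefore needs as many shifted linear systems as the initial value problem. Apart from one borderline value, we also determine how far past the window the measures may reach before this independence is lost.

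## 1 Introduction

The object of this paper is the function
$$
q_\nu(\tau,w)=\frac{e^{\tau w}}{L(w)},\qquad L(w)=\int_{[0,\ell]}e^{sw}\,d\nu(s), \tag{1}
$$
where $\nu$ is a complex Borel measure. If $L$ does not vanish on the spectrum of a matrix $A$, then $\mathbf u(\tau)=q_\nu(\tau,A)\mathbf f$ is the only solution of the non-local boundary value problem
$$
\mathbf u'=A\mathbf u,\qquad \int_{[0,\ell]}\mathbf u(s)\,d\nu(s)=\mathbf f. \tag{2}
$$
Lebesgue measure on $[0,1]$ gives the generating function $we^{\tau w}/(e^w-1)$ of the Bernoulli polynomials. Other measures give weighted means and multipoint conditions, and $\nu=\delta_0$ gives the initial value problem.

If $q_\nu$ is replaced by rational functions whose $n$ poles do not depend on $\tau$, then $n$ shifted linear systems serve for all times. We ask how fast the error can decay when no bound on $\|A\|$ is available. Fix $0\le\theta<\pi/2$ and $0<\alpha\le1$, and set
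$$
S=\{w:|\arg(-w)|\le\theta\}\cup\{0\},\qquad T=[\alpha,1],
$$
$$
E_n=\inf_Q\ \sup_{\tau\in T}\ \inf_P\ \sup_{w\in S}\Big|q_\nu(\tau,w)-\frac{P(w)}{Q(w)}\Big|, \tag{3}
$$
where $P$ and $Q\ne0$ are polynomials and $\deg Q\le n$.

We call $\nu$ *admissible* if $q_\nu(\tau,\cdot)$ is bounded on $S$ for every $\tau>0$. This says that (2) is well posed at each positive time, uniformly over normal matrices with spectrum in $S$. Lebesgue measure is admissible, and so is every $\nu$ with $\nu(\{0\})\ne0$ and $L\neq0$ on $S$. For $\theta=0$, every positive measure whose support contains $0$ is admissible.

Earlier work bears on (3) from three directions.

- For the Bernoulli generating function, Boito, Eidelman and Gemignani [3] and Aceto and Gemignani [1] accelerate the Fourier series in $\tau$. With a fixed number of corrections the error decays like a power of $n$. For multipoint conditions, sinc quadrature gives faster but still subgeometric bounds [9].
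- For $\nu=\delta_0$ and a single time, the exact rate is given by the "1/9" theorem of Gonchar and Rakhmanov [11], which includes sectors; see also [19]. On the half-line it extends to the $\varphi$-functions and related perturbations of the exponential [17, 18]. Meinardus and Varga [14] proved geometric convergence, without the exact rate, for reciprocals of a class of entire functions.
- For $\nu=\delta_0$ and a time window, Börner and Güttel [4] observe geometric convergence numerically, and Güttel and Shao [12] study shared real poles.

In general $q_\nu$ has infinitely many irregularly placed poles, accumulating at the point $\infty$ of the sector. We prove that they cost nothing. For every admissible $\nu$ on $[0,1]$,
$$
\lim_{n\to\infty}E_n^{1/n}=e^{-h}, \tag{4}
$$
where $h=h(\alpha,\theta)$ is explicit and independent of $\nu$. No smoothness, positivity or periodicity is required.

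The proof takes place on the time axis. There the measure $\nu$ acts by Volterra convolution, and the relevant equilibrium potential turns out to be strictly increasing. Every positive delay is therefore exponentially negligible. The part of $\nu$ near the origin is handled by a quantitative counterpart of Titchmarsh's convolution theorem. For the upper estimate we bound products of Hankel singular values, an idea due to Parfenov [15] and Prokhorov [16].

Section 2 solves the equilibrium problem and states the theorem. Sections 3 and 4 contain the upper and lower estimates, and Section 5 completes the proof. Section 6 gives consequences and a comparison with published computations. Section 7 lists what remains open.

## 2 An Equilibrium Problem on the Time Axis

We write $q_\tau=q_\nu(\tau,\cdot)$ and $\Gamma=\partial S$, and we denote divided differences by $q_\tau[w,w']$. The letters $C,c$ stand for positive constants independent of the integers $n,N$. Admissibility gives, for every $\varepsilon>0$,
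$$
|L(w)|\ge c_\varepsilon e^{-\varepsilon|w|},\qquad w\in S. \tag{5}
$$
Consider the bilinear form
$$
\mathcal B_\tau(\Phi,X)=\int d\nu(s)\int_s^\tau\Phi(\eta)X(\tau+s-\eta)\,d\eta, \tag{6}
$$
which is the convolution of Berg and Dimovski, see [7]. Direct integration shows that
$$
q_\tau[w,w']=\mathcal B_\tau\big(q_\nu(\cdot,w),\,q_\nu(\cdot,w')\big). \tag{7}
$$

Put $\omega=\pi/2-\theta$, $\beta=\omega/\pi$, $\lambda=\pi/(2\omega)$, and $\Sigma=\{|\arg\eta|\le\omega\}\cup\{0\}$. Then $|e^{\eta w}|\le1$ for $\eta\in\Sigma$ and $w\in S$. For $y>0$, the Blaschke factor and the Green function of $\Sigma$ are
$$
B_y(\eta)=\frac{\eta^\lambda-y^\lambda}{\eta^\lambda+y^\lambda},\qquad g(\eta,y)=-\log|B_y(\eta)|.
$$

We now define $h$. The function $F(x)={}_2F_1(-\beta,1+\beta;1;x)$ has negative Taylor coefficients after the first, and it decreases from $1$ to $-\infty$ on $[0,1)$. Define $a>0$ by $F(a/(1+a))=0$, and $b\ge a$ by
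$$
\int_a^b\frac{(\zeta+1)^\beta(\zeta-a)^\beta}{\zeta^{1+\beta}}\,d\zeta=\Big(\frac1\alpha-1\Big)\frac{\pi(1+a)^\beta}{\sin\pi\beta}\,F\Big(\frac1{1+a}\Big). \tag{8}
$$
With $K(x)=\int_0^{\pi/2}(1-x\sin^2t)^{-1/2}dt$, set
$$
h=\pi\,K\Big(\frac1{1+b}\Big)\Big/K\Big(\frac b{1+b}\Big). \tag{9}
$$
For $\alpha=1$ we have $b=a$, and $e^{-h}$ is the Gonchar–Rakhmanov constant in the form given by Xue and Zhang [19].

**Lemma 1.** *There is a probability measure $\mu$ on $[0,1]$, with a strictly increasing and Hölder continuous distribution function, that has the following properties. Let $\mu^*$ be the image of $\mu|_{[0,\alpha]}$ under $y\mapsto\alpha-y$. The potentials $U=\int g(\cdot,y)\,d\mu(y)$ and $V=\int g(\cdot,y)\,d\mu^*(y)$ are continuous on $[0,\infty]$, vanish at both ends, and satisfy*
$$
U=h\ \text{ on }T,\qquad U(\eta)+V(\alpha-\eta)=h\ \text{ for }0\le\eta\le\alpha. \tag{10}
$$
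*Moreover, $U$ is strictly increasing on $[0,\alpha]$.*

*Proof.* Consider the polygon
$$
\Pi=\{0<\arg\eta<\omega\}\cup(0,\alpha)\cup\{0<\arg(\alpha-\eta)<\omega\}.
$$
It has angles $\pi+\omega$ at $0$ and $\alpha$, and two ends of opening $\omega$. It is therefore the image of the upper half-plane under a Schwarz–Christoffel map with
$$
\eta'(\zeta)=C(\zeta+1)^\beta(\zeta-a')^\beta\zeta^{-1-\beta},\qquad \eta(-1)=0,\quad\eta(a')=\alpha,
$$
for some $a'>0$. Integration from $-1$ to $a'$ gives
$$
\alpha=C\,\frac{\pi(1+a')^\beta}{\sin\pi\beta}\Big[F\Big(\frac1{1+a'}\Big)-e^{\mathrm i\pi\beta}F\Big(\frac{a'}{1+a'}\Big)\Big].
$$
Indeed, for $-1<\beta<0$ the integral is a sum of two Euler integrals, to which Pfaff's transformation applies, and the identity continues analytically in $\beta$. Since $\alpha$ is real, $a'=a$. Then (8) says that $\eta(b)=1$.

By (9), a suitable primitive of $-C[(\zeta+1)\zeta(\zeta-b)]^{-1/2}$ maps the half-plane onto $(0,h)\times(0,\pi)$. Regard it as a function $\varphi$ of $\eta\in\Pi$. Let $\Theta=\arg\eta+\arg(\alpha-\eta)$, with $\Theta=0$ on $(0,\alpha)$. The boundary values are:

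| $\zeta$ | side of $\Pi$ | $\varphi$ | $\arg\varphi'(\eta)$ | $\Theta$ |
|---|---|---|---|---|
| $(-\infty,-1)$ | $\arg\eta=\omega$ | $\operatorname{Re}\varphi=0$ | $\theta$ | in $(2\omega-\pi,\omega)$ |
| $(-1,0)$ | $(-\infty,0)$ | $\operatorname{Im}\varphi=0$ | $\pi$ | $-\pi$ |
| $(0,a)$ | $\arg(\alpha-\eta)=\omega$ | $\operatorname{Re}\varphi=h$ | $\theta$ | in $(2\omega-\pi,\omega)$ |
| $(a,b)$ | $(\alpha,1)$ | $\operatorname{Re}\varphi=h$ | $\pi/2$ | $-\pi$ |
| $(b,\infty)$ | $(1,\infty)$ | $\operatorname{Im}\varphi=\pi$ | $\pi$ | $-\pi$ |

Both $\arg\varphi'$ and $\Theta$ are bounded and harmonic. The maximum principle gives $0<\arg\varphi'<\pi$ and $|\Theta+\arg\varphi'|<\pi/2$ in $\Pi$. Hence $\operatorname{Re}\varphi'>0$ and $\operatorname{Im}\varphi'>0$ on $(0,\alpha)$.

Define $\mu([0,y])=\operatorname{Im}\varphi(y)/\pi$. This function increases strictly from $0$ to $1$ on $[0,1]$. It is Hölder continuous because $\varphi$ has power behaviour at the corners.

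Extend $\operatorname{Re}\varphi(\eta)$ and $h-\operatorname{Re}\varphi(\alpha-\eta)$ evenly from the upper half of $\Sigma$ to all of $\Sigma$. The extensions are continuous and vanish on $\partial\Sigma$ and at infinity. By reflection and the Cauchy–Riemann equations, their Laplacians are $-2\pi\mu$ and $-2\pi\mu^*$. They are therefore $U$ and $V$, and the claims follow. $\square$

Integrating (10) against $\mu$ gives
$$
\int U\,d\mu+\int V\,d\mu^*=h. \tag{11}
$$
For $\eta$ in the closed interval with ends $s$ and $\alpha$, define
$$
\Delta(s,\eta)=U(\eta)+V(\alpha+s-\eta)-h. \tag{12}
$$
This equals $U(\eta)-U(\eta-s)$ if $s\le\alpha$, and $V(\alpha+s-\eta)$ if $\alpha\le s\le1$. So $\Delta=0$ for $s=0$ and $\Delta>0$ for $0<s\le1$. Let $\ell^*=\ell^*(\alpha,\theta)$ be the least $s>0$ with $\min_\eta\Delta(s,\eta)\le0$. By the continuity and decay of $U$ and $V$, we have $1<\ell^*<\infty$.

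Finally, let $E_n^*\le E_n$ be defined as in (3), with the supremum over $S$ replaced by the norm
$$
\|e\|_*=\Big(\int_\Gamma|e(w)|^2(1+|w|)^{-3}|dw|\Big)^{1/2}.
$$
We can now state the main result.

**Theorem 1.** *Let $0\le\theta<\pi/2$ and $0<\alpha\le1$.*

*(i) If $\ell<\ell^*$, in particular if $\ell\le1$, then every admissible measure $\nu$ on $[0,\ell]$ satisfies*
$$
\lim_{n\to\infty}E_n^{1/n}=\lim_{n\to\infty}(E_n^*)^{1/n}=e^{-h}.
$$

*(ii) If $\ell>\ell^*$, then $\limsup E_n^{1/n}>e^{-h}$ for the admissible measure $\nu=\delta_0-\frac12\delta_\ell$.*

One regularization will be used twice. For $\eta,y>0$,
$$
g(\eta,y)=2\sum_{j\text{ odd}}j^{-1}e^{-j\lambda|\log(\eta/y)|}.
$$
Let $g_M$ be the sum over $j\le M$. This kernel is bounded, continuous and positive definite, and it is unimodal in each variable. By Dini's theorem, the $g_M$-potentials $U_M$ and $V_M$ of $\mu$ and $\mu^*$ converge uniformly to $U$ and $V$.

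## 3 Upper Estimate of the Error

In this section and the next, $\nu$ is admissible and $\ell<\ell^*$. We begin with a bound for determinants.

**Lemma 2.** *Let $n\le N$. Let $\Phi_1,\dots,\Phi_n,X_1,\dots,X_n$ be continuous on $\Sigma$, analytic inside, and bounded by $1$. Let $\sigma$ be a complex measure on $\{(\eta,\xi)\in[0,\infty)^2:U(\eta)+V(\xi)\ge h\}$, and let $\sigma_j$ be complex measures on $T$, all of variation at most $C$. Then, uniformly in these data,*
$$
\Big|\det\Big[\int\Phi_i(\eta)X_j(\xi)\,d\sigma+\int\Phi_i\,d\sigma_j\Big]\Big|\le\exp\big(hN^2/2-hNn+o(N^2)\big).
$$

*Proof.* For $\eta_1,\dots,\eta_n>0$ we have
$$
|\det\Phi_i(\eta_k)|\le n!\exp\Big(-\sum_{k<l}g(\eta_k,\eta_l)\Big).
$$
This follows by induction. Expansion along the last column bounds the determinant as a function of $\eta_n$, and Schwarz's lemma accounts for its zeros $\eta_1,\dots,\eta_{n-1}$.

The $g_M$-energy of $\sum\delta_{\eta_k}-N\mu$ is nonnegative, so
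$$
2\sum_{k<l}g(\eta_k,\eta_l)\ge2N\sum_kU_M(\eta_k)-N^2\int U\,d\mu-N\max g_M.
$$
As $M$ is arbitrary,
$$
|\det\Phi_i(\eta_k)|\le\exp\Big(\frac{N^2}2\int U\,d\mu-N\sum_kU(\eta_k)+o(N^2)\Big). \tag{13}
$$
By continuity we may allow $\eta_k=0$. The same bound holds with $V,\mu^*$ for any subfamily of the $X_j$.

Expand the determinant in the statement by columns into $2^n$ terms. If $J$ is the set of columns in which $\sigma$ is chosen, symmetrization (Andréief's identity) writes the term as
$$
\frac1{|J|!}\int\det[\Phi_i(\eta_k)]\,\det[X_j(\xi_k)]_{j,k\in J}\prod_{k\in J}d\sigma(\eta_k,\xi_k)\prod_{k\notin J}d\sigma_k(\eta_k).
$$
Apply (13) to both determinants. Each $k$ contributes a factor of at most $Ce^{-hN}$, and (11) gives the remaining factor. $\square$

Put $\kappa=\pi/(2\pi-2\theta)$ and $z(w)=(1-w^\kappa)/(1+w^\kappa)$. The map $w\mapsto(1+w)/(1-w)$ carries $S\cup\{\infty\}$ onto a convex lens or a segment, whose exterior Riemann map is $1/z$. We use two classical facts.

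- **Faber operator** [2, 8]. The Faber operator $\mathcal F$ of this convex set is bounded from the disc algebra, in a variable $Z$, to $C(S\cup\{\infty\})$. It maps a rational function with poles $1/z(p_j)$ to a rational function of $w$ with poles $p_j$ of the same multiplicities. For $p\notin S$, the Faber series of $1/(p-w)$ converges to it, and its coefficients are $-z'(p)z(p)^{k-1}$ for $k\ge1$.
- **Balanced truncation** [10], transferred to the disc by a Möbius map. Let $s_1\ge s_2\ge\cdots$ be the Hankel singular values of a vector polynomial in $Z$. For every $k$, there is a rational vector with at most $k$ common poles, all in $1<|Z|\le\infty$, that approximates it on the unit disc with error at most $2\sum_{j>k}s_j$.

**Proposition 1.** $\displaystyle\prod_{k<N}E_k\le\exp\big(-hN^2/2+o(N^2)\big)$.

*Proof. Step 1: Faber coefficients.* Move each point $w$ of the two sides of $S$ along the outer normal by $\delta e^{-\varepsilon_0|w|}$, and join the two curves by a circular arc about $0$. Call the resulting contour $\Gamma'$, oriented upward.

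Since $L'$ is bounded for $\operatorname{Re}w\le1$, (5) has the following consequence for small $\varepsilon_0$ and $\delta=\delta(\varepsilon_0)$. The function $q_\tau$ is analytic on $\Gamma'$ and to its left, and there $|q_\tau(p)|\le Ce^{-c|p|}$ for $\tau\in T$, with $c=\frac12\alpha\cos\theta$. Cauchy's formula then gives
$$
q_\tau=c_0(\tau)+\mathcal F\Big[\sum_{k\ge1}c_k(\tau)Z^k\Big],\qquad c_k(\tau)=-\frac1{2\pi\mathrm i}\int_{\Gamma'}q_\tau z^{k-1}z'\,dp. \tag{14}
$$
On $\Gamma'$ we have $1-|z(p)|\ge c'e^{-2\varepsilon_0|p|}$. As $\varepsilon_0$ may be arbitrarily small, $c_k(\tau)$ decays faster than every power of $k$, uniformly on $T$. From now on we fix one contour with $\varepsilon_0<c/2$.

*Step 2: passage to the time axis.* Fix $\varepsilon\in(0,1)$, let $m=\lceil\varepsilon N\rceil$, and let $R>1$. Define
$$
x=\frac{w^\kappa}{w^\kappa+(RN)^\kappa},\qquad\chi=\sum_{j\le m}\binom{2m}jx^j(1-x)^{2m-j}.
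$$
Outside $S$ we have $\operatorname{Re}w^\kappa\ge0$, so
$$
|\chi|\le4^m\min(1,|RN/w|^{\kappa m}),\qquad|1-\chi|\le4^m|w/(RN)|^{\kappa m}.
$$
Inserting $\chi^2$ in the integral (14) therefore changes it by at most $(C/R^\kappa)^m$, with $C$ independent of $R$.

Let $\psi_j=z^j\chi\sqrt{-z'}$. By Cauchy's formula, $\psi_j(p)=\int_\Gamma(p-w)^{-1}d\varpi_j(w)$ with $d\varpi_j=\psi_j\,dw/(2\pi\mathrm i)$. If $\theta=0$, both banks of $\Gamma$ contribute. Fubini's theorem gives
$$
\frac1{2\pi\mathrm i}\int_{\Gamma'}q_\tau\psi_i\psi_j\,dp=\iint q_\tau[w,w']\,d\varpi_i(w)\,d\varpi_j(w').
$$

Since $\int_\Gamma|z'||dw|=2\pi$, the Cauchy–Schwarz inequality bounds the variation of $\varpi_j$ by $C4^m\sqrt{RN}$. It bounds the variation on $|w|>R^2N$ by $C4^mR^{1-\kappa m}\sqrt N$. The divided difference is bounded on $S\times S$. For a large fixed $R=R(\varepsilon)$ we may therefore discard $|w|,|w'|>R^2N$, and (7) yields
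$$
c_{i+j+1}(\tau)=\mathcal B_\tau(\Phi_i,\Phi_j)+O(e^{-hN}),\qquad\Phi_j(\eta)=\int_{|w|\le R^2N}\frac{e^{\eta w}}{L(w)}\,d\varpi_j(w), \tag{15}
$$
uniformly in $i,j\ge0$ and $\tau\in T$. By (5), $|\Phi_j|\le e^{2\varepsilon N}$ on $\Sigma$ for large $N$.

*Step 3: common poles.* Let $D=\lceil e^{\varepsilon N}\rceil$, so that $\sum_{k>D}|c_k(\tau)|\le e^{-hN}$ for large $N$. Among the vectors $(c_k(\tau))_{k=1}^D$, $\tau\in T$, choose a basis of their span of maximal volume, indexed by $T'\subset T$. Then $|T'|\le D$. By Cramer's rule, each of these vectors is a combination of the basis with coefficients of modulus at most $1$.

Apply balanced truncation to $(\sum_{k=1}^Dc_k(\tau)Z^k)_{\tau\in T'}$, form these combinations, and apply $\mathcal F$. By (15), the Hankel matrix involved differs by $O(D^2e^{-hN})$ in norm from
$$
H=\big[\mathcal B_\tau(\Phi_i,\Phi_j)\big]_{i,(j,\tau)},\qquad0\le i,j<D,\quad\tau\in T'.
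$$
Consequently
$$
E_k\le CD^4\big(s_{k+1}(H)+e^{-hN}\big). \tag{16}
$$

*Step 4: minors.* In (6), separate $\eta\in T$ from $\eta\notin T$. The second part consists of the regions $s<\eta<\alpha$ and $1<\eta<s$. These regions and their orientations do not depend on $\tau$, and $\Delta(s,\eta)\ge0$ on them.

Put $\xi=\alpha+s-\eta$, and attach the function $\Phi_j(\xi+\tau-\alpha)$ to the column $(j,\tau)$. After normalization, Lemma 2 applies to every minor of $H$. There are at most $D^{3n}$ minors of order $n\le N$, so
$$
s_1(H)\cdots s_n(H)\le\exp\big(hN^2/2-hNn+7\varepsilon N^2+o(N^2)\big).
$$
Multiplying (16) over $k<N$ and expanding the product gives
$$
\prod_{k<N}E_k\le\exp\big(-hN^2/2+11\varepsilon N^2+o(N^2)\big).
$$
Since $\varepsilon$ is arbitrary, the proof is complete. $\square$

## 4 Lower Estimate of the Error

We first turn good approximation into smallness of $\mathcal B_\alpha$ on a subspace. Let $\rho(\eta)=\eta^3/(1+\eta)^6$. A *test function* is a function $\Phi=\rho G$, where $G$ is bounded on $\Sigma$, analytic near $\Sigma\setminus\{0\}$, and
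$$
[\Phi]:=\max_{0\le j\le3}\ \sup_{\partial\Sigma}|\eta^jG^{(j)}(\eta)|<\infty.
$$

**Lemma 3.** *If $E_n^*<t$, there are $n+1$ linear functionals with the following property. Every test function $\Phi$ annihilated by them satisfies*
$$
\max_T|\Phi|\le Ct[\Phi],\qquad|\mathcal B_\alpha(\Phi,X)|\le Ct[\Phi][X]
$$
*for all test functions $X$.*

*Proof.* Write $\Phi(\eta)$, for $\eta>0$, as a Cauchy integral over $\partial\Sigma$. If $\arg y=\pm\omega$, then $1/(y-\eta)=\int e^{(\eta-y)w}dw$ along the ray $\arg w=\mp(\pi-\theta)$, on which $yw$ is imaginary. Exchanging the integrals and integrating by parts three times in $y$ gives
$$
\Phi(\eta)=\int_\Gamma e^{\eta w}\hat\Phi(w)|dw|,\qquad|\hat\Phi(w)|\le C[\Phi](1+|w|)^{-3}.
$$

Choose $Q$ and $r_\tau=P_\tau/Q$ such that $e_\tau=q_\tau-r_\tau$ satisfies $\|e_\tau\|_*<t$ on $T$. This forces $r_\tau$ to be bounded on $\Gamma$. The functions $r=P/Q$ that are bounded on $\Gamma$ form a space of dimension at most $n+1$, which also contains every $r_\alpha[\cdot,w']$ with $w'\in\Gamma$. We impose $\int_\Gamma rL\hat\Phi\,|dw|=0$ for all $r$ in this space.

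Then $\Phi(\tau)=\int_\Gamma e_\tau L\hat\Phi\,|dw|$, which gives the first bound. Moreover, by (7),
$$
\mathcal B_\alpha(\Phi,X)=\iint\frac{e_\alpha(w)-e_\alpha(w')}{w-w'}(L\hat\Phi)(w)(L\hat X)(w')\,|dw||dw'|.
$$
The Cauchy singular integral is bounded on $L^2(\Gamma)$: on each ray it is a Hilbert transform, and between the two rays Hilbert's inequality applies. The last expression is therefore at most $C(\|e_\alpha\hat\Phi\|_2\|\hat X\|_2+\|\hat\Phi\|_2\|e_\alpha\hat X\|_2)$ in modulus. $\square$

Next we discretize $\mu$. We write $x\lesssim x'$ if $x\le e^{o(N)}x'$, uniformly in all variables. For large $N$, let
$$
Y=\{y\in(0,1]:\ \mu([0,y])\ge1/N,\ \ N(\mu([0,y])-\mu([0,\alpha]))\in\mathbb Z\},\qquad Y_0=Y\cap(0,\alpha).
$$
Then $\alpha\in Y$ and $N-1\le|Y|\le N$. By Hölder continuity, the points of $Y\cup\{0\}$ are at least $N^{-C}$ apart. Put
$$
B=\prod_{y\in Y}B_y,\qquad B^*=\prod_{y\in Y_0}B_{\alpha-y}.
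$$
For $y\in Y$ and $\eta\ge0$,
$$
|B(\eta)|+\Big|\frac{B(\eta)}{\eta-y}\Big|\lesssim e^{-NU(\eta)},\qquad|B'(y)|\gtrsim e^{-NU(y)}. \tag{17}
$$
For the first bound, $|B_y(\eta)/(\eta-y)|\le C/y$ on $\Sigma$, and unimodality gives $\sum_{y'\ne y}g_M(\eta,y')\ge NU_M(\eta)-C\max g_M$. For the second, $g(y,y')$ is at most the $\mu$-mean of $g(y,\cdot)$ between $y'$ and the next node toward $y$. Hence $\sum_{y'\ne y}g(y,y')\le NU(y)$.

The separation of the nodes has one more consequence. If $c\in\mathbb C^Y$ has its largest modulus at $y$, then, with a larger constant $C$,
$$
\Big|B(\eta)\sum_{y'\in Y}\frac{c_{y'}}{\eta-y'}\Big|\ge\tfrac14|c_yB'(y)|\qquad\text{for }|\eta-y|\le N^{-C}. \tag{18}
$$
Both (17) and (18) also hold for $B^*$, its zeros, and $V$.

Our test functions are
$$
\Phi_c(\eta)=\rho(\eta)B(\eta)\sum_{y\in Y}\frac{c_y}{\eta-y}.
$$
Since $B_y(\eta)=B_1(\eta/y)$, we have $[\Phi_c]+\sup_\Sigma|\Phi_c|\le N^C\max|c_y|$.

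The next lemma shows that cancellation in $\nu$ near the origin affects only $o(N)$ dimensions. For $s_0>0$, set
$$
(\mathcal VP)(\eta)=\int_{[0,s_0]}P(\eta+s)\,d\nu(s),\qquad\|P\|^2=\int_0^\infty|P(\eta)|^2e^{2NU(\min(\eta,\alpha))}d\eta.
$$

**Lemma 4.** *Fix $s_0,\gamma'>0$ and $0<\delta<\alpha/4$. There are a function $0\le\vartheta\le1$, equal to $1$ on $[\delta,\alpha-\delta]$ and to $0$ outside $[\delta/2,\alpha]$, and a subspace of $\mathbb C^Y$ of codimension $o(N)$ on which*
$$
\|\mathcal V(\vartheta\Phi_c)\|\ge e^{-\gamma'N}\|\vartheta\Phi_c\|-e^{-N}\max|c_y|.
$$

*Proof.* The weight is nondecreasing by Lemma 1, so $\|\mathcal VP\|\le\|\nu\|\|P\|$.

The function $e^{-k\eta}$ is an eigenfunction of $\mathcal V$ with eigenvalue $L(-k)+O(e^{-s_0k})$. By (5), for $k\ge k_0\ge 1$ this eigenvalue is nonzero and has modulus $e^{-o(k)}$. For a fixed integer $J$, the determinant of $\mathcal V$ on
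$$
\mathcal W=\operatorname{span}\{e^{-k\eta}:k_0\le k\le k_0+JN\}
$$
thus has modulus at least $e^{-o(N^2)}$. It is the product of the singular values with respect to $\|\cdot\|$, and these are bounded above. Hence only $o(N)$ of them are smaller than $e^{-\gamma'N}$. So $\|\mathcal VP\|\ge e^{-\gamma'N}\|P\|$ on a subspace $\mathcal W'\subset\mathcal W$ of codimension $o(N)$.

It remains to approximate $\vartheta\Phi_c$ from $\mathcal W$. In the variable $x=e^{-\eta}\in[0,1]$, choose an Ehrenpreis cutoff $\vartheta$, with $|\vartheta^{(j)}|\le(CN)^j$ for $j\le N$ [13, Section 1.4]. If $c$ is a coordinate vector, Cauchy's estimates and Leibniz's rule bound the $N$th derivative of $x^{-k_0}\vartheta\Phi_c$ by $(CN)^N$.

By Jackson's theorem [5, Chapter 4], a function $G$ on $[0,1]$ is within $(C/(d-N))^N\|G^{(N)}\|_\infty$ of a polynomial of degree $d>N$. For $d=JN$ with $J$ large, the error is at most $e^{-(h+2)N}$. Extending linearly in $c$, we obtain $P_c\in\mathcal W$ with
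$$
\|P_c-\vartheta\Phi_c\|\le Ne^{-2N}\max|c_y|.
$$
The subspace $\{c:P_c\in\mathcal W'\}$ has the required property. $\square$

**Proposition 2.** $\liminf_{n\to\infty}(E_n^*)^{1/n}\ge e^{-h}$.

*Proof.* Suppose not. Then, for some $\varepsilon\in(0,1/5)$ and infinitely many $N$, there is $n\le(1-3\varepsilon)N$ with $E_n^*<e^{-(h+\varepsilon)N}$.

*Step 1: constants.* Choose $\delta<\alpha/4$ such that $I=[2\delta,\alpha-2\delta]$ satisfies $\mu([0,\alpha]\setminus I)<\varepsilon$. Let $\mathcal U$ be the set of complex points at distance less than $\delta\sin\omega$ from $I$.

Apply Schwarz's lemma outside a thin ellipse about $I$. It provides $\gamma\in(0,\varepsilon)$ with the following property: if $|c_y|\le1$ and the sum $\sum_{y\in Y\cap I}c_y/(\eta-y)$ vanishes at infinity to order at least $\varepsilon N$, then this sum is $\lesssim e^{-\gamma N}$ outside $\mathcal U$.

Choose $s_0\in(0,\delta)$ such that
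$$
|U(\eta+s)-U(\eta)|\le\gamma/2,\qquad\eta\ge0,\quad0\le s\le s_0. \tag{19}
$$
Since $\ell<\ell^*$, compactness gives $\gamma'\in(0,\gamma/4]$ such that
$$
\Delta(s,\eta)\ge2\gamma'\qquad\text{whenever }s_0\le s\le\ell. \tag{20}
$$
None of these constants depends on $N$.

*Step 2: choice of $\Phi$.* Impose the following linear conditions on $c\in\mathbb C^Y$:

- $c_y=0$ for $y\in Y_0\setminus I$;
- $\sum_{y\in Y_0}c_yy^j=0$ for $0\le j<\varepsilon N$;
- the $n+1$ conditions of Lemma 3 on $\Phi_c$;
- the $o(N)$ conditions of Lemma 4.

There are at most $(1-\varepsilon)N+o(N)$ of them. Hence there is a solution with $\max|c_y|=1$, and we put $\Phi=\Phi_c$.

Lemma 3 and (17) give $|c_y|\lesssim e^{-\varepsilon N}$ for $y\in Y\cap T$. The largest coefficient therefore belongs to a node in $I$, and (17), (18) give $\|\vartheta\Phi\|\gtrsim1$. From (17) and the choice of $\gamma$ we also obtain
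$$
\begin{aligned}
|\Phi(\eta)|&\lesssim e^{-NU(\eta)},&&\eta\ge0,\\
|\Phi(\eta)|&\lesssim e^{-NU(\eta)-\gamma N},&&\eta\in[0,\infty)\setminus[\delta,\alpha-\delta],\\
|\Phi(\eta)|&\lesssim e^{-\gamma N}(1+|\eta|)^{-3},&&\eta\in\Sigma\setminus\mathcal U.
\end{aligned} \tag{21}
$$

Let $\Psi=\mathcal V\Phi$, which is analytic inside $\Sigma$. The function $\mathcal V(\vartheta\Phi)$ vanishes beyond $\alpha$. By (19) and (21), it differs from $\Psi$ on $(0,\alpha)$ by an amount $\lesssim e^{-NU-\gamma N/2}$. So Lemma 4 gives
$$
\|\Psi e^{NU}\|_{L^2(0,\alpha)}\gtrsim e^{-\gamma'N}. \tag{22}
$$

*Step 3: interpolation of $\Psi$.* Put $d_y=\Psi(y)/B'(y)$. By the residue theorem,
$$
\frac{\Psi(\eta)}{B(\eta)}=\sum_{y\in Y}\frac{d_y}{\eta-y}+\frac1{2\pi\mathrm i}\int_{\partial\Sigma}\frac{\Psi(t)\,dt}{B(t)(t-\eta)}.
$$
On $\partial\Sigma$ we have $|B|=1$, and $\partial\Sigma+s$ avoids $\mathcal U$ for $0\le s\le s_0$. The last line of (21) therefore bounds the integral. Also, (17), (19) and (21) give $|d_y|\lesssim e^{-\gamma N/2}$ for $y\in Y\cap T$. Hence, with $R(\eta)=\sum_{y\in Y_0}d_y/(\eta-y)$,
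$$
|\Psi(\eta)-B(\eta)R(\eta)|\lesssim e^{-NU(\eta)-\gamma N/2}(1+|\log\eta|),\qquad0<\eta<\alpha. \tag{23}
$$
By (17), (22) and (23), the number $d=\max_{Y_0}|d_y|$ satisfies $d\gtrsim e^{-\gamma'N}$.

*Step 4: choice of $X$.* Set
$$
X(\xi)=\frac{\rho(\xi)B^*(\xi)}d\sum_{y\in Y_0}\frac{\overline{d_y}}{\alpha-\xi-y}.
$$
Then $[X]\le N^C$ and $|X|\lesssim e^{-NV}$ on $[0,\infty)$. For $0<\eta<\alpha$,
$$
B(\eta)R(\eta)X(\alpha-\eta)=d^{-1}\rho(\alpha-\eta)\,B(\eta)B^*(\alpha-\eta)\,|R(\eta)|^2.
$$
This function has constant sign, because all zeros of $B(\eta)B^*(\alpha-\eta)$ in $(0,\alpha)$ are double. Apply (17) and (18) near a node where $|d_y|=d$, and use (10). It follows that the modulus of its integral is $\gtrsim d\,e^{-hN}$. The error (23) contributes $\lesssim e^{-(h+\gamma/2)N}$, so
$$
\Big|\int_0^\alpha\Psi(\eta)X(\alpha-\eta)\,d\eta\Big|\gtrsim e^{-(h+\gamma')N}.
$$

Now write
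$$
\begin{aligned}
\mathcal B_\alpha(\Phi,X)=\int_0^\alpha\Psi(\eta)X(\alpha-\eta)\,d\eta
&-\int_{[0,s_0]}d\nu(s)\int_\alpha^{\alpha+s}\Phi(\eta)X(\alpha+s-\eta)\,d\eta\\
&+\int_{(s_0,\ell]}d\nu(s)\int_s^\alpha\Phi(\eta)X(\alpha+s-\eta)\,d\eta.
\end{aligned}
$$
The second term is $\lesssim e^{-(h+\gamma/2)N}$ by (19) and (21). The third is $\lesssim e^{-(h+2\gamma')N}$ by (20). Therefore $|\mathcal B_\alpha(\Phi,X)|\gtrsim e^{-(h+\gamma')N}$.

Lemma 3, however, gives $|\mathcal B_\alpha(\Phi,X)|\lesssim e^{-(h+\varepsilon)N}$. Since $\gamma'<\varepsilon$, this is a contradiction. $\square$

## 5 The Rate and Its Range of Validity

*Proof of Theorem 1(i).* The numbers $x_k=-\log E_k$ are nondecreasing. Proposition 2 gives $x_k\le hk+o(k)$, and Proposition 1 gives $\sum_{k<N}x_k\ge hN^2/2-o(N^2)$. For $0<t<1$ it follows that
$$
\sum_{tN\le k<N}x_k\ge h(1-t^2)N^2/2-o(N^2).
$$
Hence $\liminf x_N/N\ge h(1+t)/2$. Let $t\to1$, and combine the result with $E_n^*\le E_n$ and Proposition 2. $\square$

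*Proof of Theorem 1(ii).* Let $G=(0,\alpha)\cup(1,\ell)$. Put $\xi(\eta)=\alpha-\eta$ and $p(\eta)=1$ on the first interval, and $\xi(\eta)=\alpha+\ell-\eta$ and $p(\eta)=\frac12$ on the second. For $\nu=\delta_0-\frac12\delta_\ell$,
$$
\int_G\Phi(\eta)X(\xi(\eta))p(\eta)\,d\eta=\mathcal B_\alpha(\Phi,X)-\tfrac12\int_T\Phi(\eta)X(\alpha+\ell-\eta)\,d\eta. \tag{24}
$$
Consider the kernel $\mathcal K(y,y')=g(y,y')+g(\xi(y),\xi(y'))$, where the second term is present only if $y,y'\in G$. By (11), the $\mathcal K$-energy of $\mu$ is $h$.

The potential $V$ decreases strictly on $[\alpha,\infty)$. Since $\ell>\ell^*$, it follows that $\Delta(\ell,\cdot)<0$ on some compact interval in $(1,\ell)$. Let $\mu'$ be the uniform probability measure on that interval. The energy of $(1-t)\mu+t\mu'$ is
$$
h'=h+2t\int\Delta(\ell,\eta)\,d\mu'(\eta)+O(t^2),
$$
so $h'<h$ for a small fixed $t>0$.

Let $N$ be odd, and draw $N$ independent points from this measure. By Hölder continuity, with probability at least $1-N^{-2}$ they are at distance at least $N^{-C}$ from each other and from $0$ and $\alpha$. Since $\mathcal K\ge0$, some configuration with this separation satisfies $\sum_{k<l}\mathcal K(y_k,y_l)\le h'N^2/2$. Define
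$$
\Phi_i(\eta)=\frac{\rho(\eta)}{\eta^\lambda+y_i^\lambda}\prod_{k<i}B_{y_k}(\eta).
$$
Define $X_j$, for $y_j\in G$, in the same way from the points $\xi(y_j)$. Let $M$ be the $N\times N$ matrix whose entry $M_{ij}$ is the form (24) at $(\Phi_i,X_j)$ if $y_j\in G$, and is $\Phi_i(y_j)$ if $y_j\in T$.

The determinant $\det\Phi_i(\eta_k)$ is a real constant times
$$
\prod_k\rho(\eta_k)\prod_{k<l}(\eta_l^\lambda-\eta_k^\lambda)\Big/\prod_{k,l}(\eta_k^\lambda+y_l^\lambda).
$$
At $\eta_k=y_k$ the matrix is triangular, and the modulus of its determinant is at least $N^{-CN}\exp(-\sum_{k<l}g(y_k,y_l))$. The displayed formula shows that this bound persists for $|\eta_k-y_k|\le N^{-C}$, with a larger $C$. The same holds for the $X_j$.

Write $\det M$ by Andréief's identity, ordering the integration variables by decreasing $\xi$. These variables, followed by the nodes in $T$ in increasing order, form a cyclic shift of an increasing sequence. Such a shift is an even permutation because $N$ is odd, so the integrand has constant sign. Restricting it to the small box about the nodes gives
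$$
|\det M|\ge\exp\big(-h'N^2/2-o(N^2)\big).
$$
Lemma 3 and (24) give $s_{k+2}(M)\le N^CE_k$, and $s_1(M)\le N^C$. Thus $\prod_{k<N-1}E_k\ge\exp(-h'N^2/2-o(N^2))$, and $\limsup E_n^{1/n}\ge e^{-h'}>e^{-h}$. $\square$

**Remark 1.** Convergence remains geometric for every admissible $\nu$ and every $\ell$. For $\ell>1$, rescale time and apply part (i) to the larger window $[\alpha,\ell]$.

## 6 Consequences and Numerical Illustration

**Corollary 1.** *Let $\nu$ be admissible and $\ell<\ell^*$.*

*(a) There are $n$ shifts, independent of $A$, $\mathbf f$ and $\tau$, with the following property. For every matrix $A$ with numerical range in $S$, solving $n$ shifted linear systems yields the solution of (2) on all of $[\alpha,1]$ with error at most $e^{-hn+o(n)}\|\mathbf f\|_2$.*

*(b) Let $\theta=0$, $A=d^2/dx^2$ on $L^2(\mathbb R)$, and $\mathbf f=e^{-|x|}$. Every approximation $(P_\tau/Q)(A)\mathbf f$ with $\deg Q\le n$ has maximal error at least $e^{-hn-o(n)}$ on $[\alpha,1]$, even if $Q$ is adapted to $A$ and $\mathbf f$.*

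*Proof.* By the Crouzeix–Palencia theorem [6], the matrix error is at most $1+\sqrt2$ times the scalar error on $S$. This gives (a). For (b), Plancherel's theorem gives
$$
\|e(A)\mathbf f\|_2^2=\frac2\pi\int_0^\infty\frac{|e(-x)|^2\,dx}{\sqrt x\,(1+x)^2}\ge\frac2\pi\|e\|_*^2.\qquad\square
$$

For the Bernoulli generating function, $\mathbf u(0)=\mathbf u(1)-A\mathbf f$. So the initial value is obtained at the same rate with one more matrix–vector product.

For $\theta=0$ and $\alpha=1$, the number $e^{-h}=1/9.28902\ldots$ is Halphen's constant. In this case we obtain the exact rate for a large class of the reciprocals considered in [14].

**Corollary 2.** *Let $\sigma$ be a finite positive measure with compact support in $[0,\infty)$, not concentrated at $0$. The error of best rational approximation of degree $n$ to $1/\int e^{tx}d\sigma(t)$ on $[0,\infty)$ has $n$th root tending to $1/9.28902\ldots$.*

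*Proof.* Rescale so that the largest point of the support is $1$, and let $\nu$ be the image of $\sigma$ under $t\mapsto1-t$. Then $\nu$ is admissible, and the function in question is $q_\nu(1,-x)$. $\square$

As $\alpha\to0$, formulas (8) and (9) give $h\sim\pi(\pi/2-\theta)/\log(1/\alpha)$. Table 1 lists values of $h$ for $\theta=0$, where $a\approx4.7509$. It also shows the leading-order degree $\log(10^{10})/h$ for accuracy $10^{-10}$. The last row quotes the degrees reported in [4, Table 1] for $\nu=\delta_0$. By Theorem 1, the same leading order applies to every admissible measure on $[0,1]$.

**Table 1.** The exponent $h$ for $\theta=0$, and degrees for accuracy $10^{-10}$.

| $\alpha$ | $1$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|---|---|---|
| $h$ | 2.229 | 1.014 | 0.688 | 0.521 | 0.419 | 0.351 |
| $\log(10^{10})/h$ | 10.3 | 22.7 | 33.4 | 44.2 | 54.9 | 65.7 |
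| degree in [4] | 11 | 23 | 33 | 44 | 54 | 63 |

## 7 Conclusions and Future Work

On a window $[\alpha,1]$, all admissible non-local conditions on $[0,1]$ have the same optimal rate of approximation with common poles, namely that of the initial value problem. This remains true for conditions on $[0,\ell]$ when $\ell<\ell^*$, and it fails when $\ell>\ell^*$.

We have not settled the borderline case $\ell=\ell^*$, nor found the exact rate beyond it. The term $o(n)$ in the exponent depends on $\nu$, and estimating it would help in choosing $n$ in practice. The proof obtains the poles by balanced truncation of a large model. A cheaper construction, and an analysis of the approximants in floating-point arithmetic, are left for future work.
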